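# Deterministic $K$-Identification for Slow Fading Channels with Finitely Many Known Noise Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic $K$-identification (DKI) over a slow fading channel with an average power constraint, whose gain is bounded away from zero and known to the decoder. The code must work for every noise vector whose joint moments up to an even order $q$ are those of white Gaussian noise. For $K=\lceil n^\kappa\rceil$ target messages and codebooks of size $2^{(n\log n)R}$, we determine the capacity for every $\kappa\ge0$. It is $(1/2-\kappa/q)^+$ if the decoder is a union of fixed single-message tests. It is $(1/2-\min\{\kappa,(1+\kappa)/2\}/q)^+$ if the decoder may be designed for the whole target set. The two capacities therefore vanish at $K=n^{q/2}$ and $K=n^{q-1}$, respectively.

## 1 Introduction

In event-triggered wireless systems, a receiver often needs only a yes/no answer about the transmitted message. When the answer is due within one coherence time, the link is modelled as a slow fading channel. The disturbance on such a link may include interference, for which a few low-order statistics are available but the full distribution is not.

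Identification via channels was introduced by Ahlswede and Dueck [1]. With deterministic encoding, codebooks for Gaussian and fading channels grow as $2^{(n\log n)R}$ in the codeword length $n$ [2]. For Gaussian noise, Vorobyev, Deppe and Boche [3] proved $R\le1/2$. Galaxy codes [4] raised the achievable rate from $1/4$ to $3/8$, and Colomer, Deppe, Boche and Winter [5] reached $1/2$ with a layered code decoded by projections.

In Ahlswede's $K$-identification problem [6], the receiver asks whether the message lies in a target set of size $K$; see also [8]. Salariseddigh, Spahovic and Deppe [7] studied the deterministic version for slow fading. They took $K=n^\kappa$ with $\kappa<1$, required the decoder to be a union of single-message decoding sets, and bounded the capacity between $(1-\kappa)/4$ and $1+\kappa$.

For Gaussian noise, the dependence on $\kappa$ has since turned out to be removable. The errors in [5] decay faster than any power of $n$, so a union bound gives rate $1/2$ for every polynomial $K$. However, the achievability proof in [7] rests on Chebyshev's inequality and uses only moments of the noise up to order four. It therefore holds for a much larger class of channels than the one stated.

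This suggests two questions. If only finitely many moments are known, does a polynomial number of targets really cost rate? And does it matter that the decoder is a union? Transmission with partly unknown noise is classical [9, 10], but we know of no earlier treatment of these questions.

### 1.1 Contributions

We require small errors uniformly over all noise laws with Gaussian moments up to an even order $q$.

◆ **Union Decoders:** The capacity is $(1/2-\kappa/q)^+$. Achievability follows from the construction of [5] and Markov's inequality, and our contribution is the converse. For $q=4$, it shows that the slope $-1/4$ in the lower bound of [7] is exact for the noise class that its proof covers.

◆ **Joint Decoders:** A decoder designed for the whole target set has capacity $(1/2-\min\{\kappa,(1+\kappa)/2\}/q)^+$. This exceeds the union capacity exactly when $1<\kappa<q-1$.

◆ **Codebook Scale:** For $q\ge4$ and $q/2\le\kappa<q-1$, union decoders support only $2^{O(n)}$ messages, whereas joint decoders support $2^{\Theta(n\log n)}$.

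◆ **Technical Novelty:** We beat the union bound with test directions that depend on the entire target set. A volume argument gives a codebook in which every target set has such directions. For the converses, we build noise laws with exactly the prescribed moments that defeat a given oversized code.

### 1.2 Organization

Section 2 defines the channel and the codes. Section 3 states and proves the capacity theorem, and Section 4 lists open directions. Three lemmas are proved in the appendices.

### 1.3 Notations

We write $[\![M]\!]=\{1,\dots,M\}$ and $x^+=\max\{x,0\}$. The logarithm $\log$ is binary and $\ln$ is natural. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The vector $\mathbf N$ is standard Gaussian in $\mathbb R^n$ and independent of everything else, and $m_q=\mathbb E N_1^q$.

The $k$-th cumulant tensor of a random vector $\mathbf X$ is $\operatorname{cum}_k(\mathbf X)$. A *flattening* of a tensor $T$ of order $k\ge2$ is a matrix obtained by splitting its indices into two nonempty groups. We write $\|T\|_\flat$ for the largest operator norm of a flattening. Thus $\|T\|_\flat\le\|T\|_F\le\sqrt n\,\|T\|_\flat$. Constants $C$ do not depend on $n$ or on the code.

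## 2 System Model and Preliminaries

### 2.1 System Model

Fix an even integer $q\ge2$. A random vector $\mathbf Z\in\mathbb R^n$ is *admissible* if $\mathbb E\|\mathbf Z\|^q<\infty$ and

$$\mathbb E\,p(\mathbf Z)=\mathbb E\,p(\mathbf N)\quad\text{for every polynomial $p$ of degree at most $q$.}$$

The channel is

$$\mathbf Y=g\mathbf x+\sigma\mathbf Z,\qquad \|\mathbf x\|^2\le nP_{\rm avg},$$

where $\sigma,P_{\rm avg}>0$ and $\mathbf Z$ is admissible and independent of the message. The gain $g$ is constant over the block and known to the decoder. It belongs to a nonempty set $\mathcal G\subset\mathbb R$ with $\gamma=\inf_{g\in\mathcal G}|g|>0$. Neither terminal knows the law of $\mathbf Z$.

### 2.2 DKI Coding with Known Moments

**Definition 1 (DKI code).** Let $M>K$. An $(n,M,K,e_1,e_2)$ code with *joint decoder* has codewords $\mathbf c_1,\dots,\mathbf c_M$ obeying the power constraint. It also has a Borel set $\mathscr T_{\mathbb K,g}\subset\mathbb R^n$ for each $g\in\mathcal G$ and each $K$-element set $\mathbb K\subset[\![M]\!]$. For all $g$, all $\mathbb K$ and all admissible $\mathbf Z$, we require

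$$\Pr(g\mathbf c_i+\sigma\mathbf Z\notin\mathscr T_{\mathbb K,g})\le e_1\quad(i\in\mathbb K),\qquad \Pr(g\mathbf c_i+\sigma\mathbf Z\in\mathscr T_{\mathbb K,g})\le e_2\quad(i\notin\mathbb K).$$

These are the type I and type II errors. The code has a *union decoder*, as in [7], if $\mathscr T_{\mathbb K,g}=\bigcup_{j\in\mathbb K}\mathbb T_{j,g}$ for sets $\mathbb T_{j,g}$ that do not depend on $\mathbb K$.

Put $K=\lceil n^\kappa\rceil$ and $M=\lceil2^{(n\log n)R}\rceil$. A rate $R>0$ is *achievable* if such codes exist for all $e_1,e_2>0$ and all large $n$. The capacities $\mathbb C_{\rm union}(q,\kappa)$ and $\mathbb C_{\rm joint}(q,\kappa)$ are the suprema of the achievable rates, or zero if there are none.

**Remark 1.** The errors are worst-case, so the least favourable noise law may depend on the code and on the target set. The coordinates of $\mathbf Z$ need not be independent. For $q=2$, admissibility means zero mean and identity covariance.

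## 3 DKI Capacity with Known Moments

### 3.1 Main Results

**Theorem 1.** *Consider the channel of Section 2.1, with $q\ge2$ even and $\gamma>0$. For every $\kappa\ge0$,*

$$\mathbb C_{\rm union}(q,\kappa)=\Big(\frac12-\frac\kappa q\Big)^+,\qquad \mathbb C_{\rm joint}(q,\kappa)=\Big(\frac12-\frac1q\min\Big\{\kappa,\frac{1+\kappa}2\Big\}\Big)^+ .$$

*At any fixed rate above the respective capacity, no code exists for large $n$. This holds for all fixed errors with $e_1+2e_2<1$ in the union case, and with $e_1+e_2<1$ in the joint case.*

*Proof.* Section 3.2 gives the lower bounds and Section 3.3 the upper bounds. ∎

**Remark 2.** Three special cases illustrate the theorem.

◆ **White noise ($q=2$):** Both capacities equal $(1-\kappa)^+/2$. They are positive precisely in the range $\kappa<1$ considered in [7].

◆ **Four moments ($q=4$):** The union capacity is $(2-\kappa)^+/4$. The joint capacity agrees with it for $\kappa\le1$ and equals $(3-\kappa)^+/8$ for $\kappa\ge1$. At $K=n^2$, the two values are $0$ and $1/8$.

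◆ **Many moments ($q\to\infty$):** For fixed $\kappa$, both capacities tend to the Gaussian value $1/2$ of [3, 5].

### 3.2 Achievability

The proof has three steps.

- **Step 1:** We build a codebook whose words are separated by a bounded number of projections. This suffices for union decoders.
- **Step 2:** For $\kappa>1$, we perturb the codewords so that every target set has good additional test directions.
- **Step 3:** We define the decoders and bound their errors.

For $\kappa\le1$ the two formulas agree, so the *joint case* in this subsection means $\kappa>1$.

#### Normalization

The decoder computes $\bar{\mathbf Y}=\gamma\mathbf Y/(\sigma g)$. After rescaling the codewords by $\gamma/\sigma$, we have

$$\bar{\mathbf Y}=\mathbf c_i+(\gamma/g)\mathbf Z,\qquad|\gamma/g|\le1,\qquad\|\mathbf c_i\|^2\le nA,$$

with $A=\gamma^2P_{\rm avg}/\sigma^2$. Fix $0<R<R_1$, with $R_1$ below the claimed capacity, and put $d=n^{1/2-R_1}$ and $\ell=\ln n$. Then

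$$K/d^q=n^{-\Omega(1)}\ \text{ in the union case},\qquad\sqrt{Kn}/d^q=n^{-\Omega(1)}\ \text{ in the joint case}.\tag{1}$$

Throughout, $n$ is sufficiently large.

#### Codebook Construction

The first lemma is a version of the construction in [5], which builds on [4].

**Lemma 1.** *There is a constant $L$ with the following property. There exist points $\mathbf b_1,\dots,\mathbf b_M$ of norm at most $\sqrt{nA}/2$, and sets $\mathbb U_j$ of $L$ unit vectors each, such that $\max_{\mathbf u\in\mathbb U_j}|\langle\mathbf u,\mathbf b_j-\mathbf b_i\rangle|\ge5d$ whenever $i\ne j$.*

*Proof.* Choose $L$ and $\epsilon$ with $R<L\epsilon$ and $(L+1)\epsilon<R_1$. Put $B=n^\epsilon$ and $r_l=\frac14\sqrt{nA}\,B^{1-l}$.

Build a tree of depth $L$ as follows. The children of a node $(\mathbf u_1,\dots,\mathbf u_{l-1})$ form a maximal $8/B$-separated set of unit vectors orthogonal to $\mathbf u_1,\dots,\mathbf u_{l-1}$. Balls of radius $8/B$ around the children cover the unit sphere of this orthogonal complement. Projecting onto a hyperplane in it and comparing volumes shows that there are at least $(B/8)^{n-L}$ children. So there are at least $(B/8)^{L(n-L)}\ge M$ leaves.

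Assign to a leaf the point $\mathbf b=\sum_lr_l\mathbf u_l$, of norm at most $2r_1$, and the set $\{\mathbf u_1,\dots,\mathbf u_L\}$. Suppose two leaves first differ at level $l$, with vectors $\mathbf u,\mathbf u'$ at distance $a\ge8/B$. Then $\mathbf b-\mathbf b'=r_l(\mathbf u-\mathbf u')+\mathbf w-\mathbf w'$, where $\mathbf w\perp\mathbf u$, $\mathbf w'\perp\mathbf u'$ and $\|\mathbf w'\|\le2r_l/B$. Hence

$$\langle\mathbf u,\mathbf b-\mathbf b'\rangle=\frac{r_la^2}2-\langle\mathbf u-\mathbf u',\mathbf w'\rangle\ge\frac{r_la^2}4\ge4\sqrt{nA}\,B^{-L-1}\ge5d.\qquad∎$$

In the union case, take $\mathbf c_j=\mathbf b_j$. In the joint case, for $1\le k\le K$, let $\Theta_k\subset\mathbb R^{nk}$ consist of the tuples $(\boldsymbol\theta_1,\dots,\boldsymbol\theta_k)$ satisfying

$$\mathbb E\max_j\langle\boldsymbol\theta_j,\mathbf Z\rangle^q\le\ell^{q+2}\sqrt{Kn}\quad\text{for every admissible }\mathbf Z,\tag{2}$$

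$$\sum_{j\in\mathbb J}|\langle\boldsymbol\theta_j,\mathbf x\rangle|\le\ell\sqrt n\,\|\mathbf x\|\quad\text{for all }\mathbf x\text{ and all }\mathbb J\subset[\![k]\!]\text{ with }|\mathbb J|\le n.\tag{3}$$

The set $\Theta_k$ is compact and convex. Both conditions are preserved by changing the sign of a vector, deleting a vector, or appending a zero vector.

For $K$ unit vectors, bounding the maximum in (2) by the sum gives $Km_q$. Random directions do much better.

**Lemma 2.** *Let $\kappa>1$. For large $n$ and every $k\le K$, a tuple of $k$ independent $\mathcal N(0,\mathrm{Id}/n)$ vectors lies in $\Theta_k$ with probability at least $1/2$.*

*Proof.* See Appendix A. ∎

To serve as tests, the directions must also correlate with the target codewords.

**Lemma 3.** *Let $\kappa>1$ and $t=d/(24(1+\ln K))$. There are points $\mathbf c_j$ with $\|\mathbf c_j-\mathbf b_j\|\le d$ and the following property. Every target set $\mathbb K$ has a tuple $(\boldsymbol\theta_j^{\mathbb K})_{j\in\mathbb K}\in\Theta_K$ such that*

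$$\langle\boldsymbol\theta^{\mathbb K}_j,\mathbf c_j\rangle\ge3t\quad\text{for all }j\in\mathbb K.\tag{4}$$

*Proof.* Put $D=nk$. The Gaussian density in Lemma 2 is at most $(n/2\pi)^{D/2}$, so $\operatorname{Vol}\Theta_k\ge\frac12(2\pi/n)^{D/2}$. Consider the scaled polar body

$$\mathbb F_k=\frac{kd}8\,\Theta_k^\circ=\Big\{(\mathbf x_j)_{j\le k}:\ \sum_j\langle\boldsymbol\theta_j,\mathbf x_j\rangle\le\frac{kd}8\ \text{ for all }\boldsymbol\theta\in\Theta_k\Big\}.$$

By the Blaschke–Santaló inequality [12], the product of the volumes of an origin-symmetric convex body and its polar is at most the squared volume of the unit ball. In $\mathbb R^D$, this squared volume is at most $(2\pi e/D)^D$. Therefore

$$\operatorname{Vol}\mathbb F_k\le2\Big(\frac{e\sqrt{2\pi}\,d}{8\sqrt n}\Big)^D\le2\Big(\frac d{\sqrt n}\Big)^D .$$

Draw each $\mathbf c_j$ independently and uniformly from the cube of side $2d/\sqrt n$ centred at $\mathbf b_j$. This cube lies within distance $d$ of $\mathbf b_j$, so the cubes are disjoint. The products of cubes belonging to different ordered $k$-tuples of distinct messages are then disjoint too. Hence the expected number of such tuples whose codewords fall in $\mathbb F_k$ is at most

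$$\operatorname{Vol}\mathbb F_k\big/(2d/\sqrt n)^D\le2^{1-nk}.$$

The sum over $k$ is less than one. Fix an outcome with no such tuple for any $k\le K$.

Now fix $\mathbb K$ and a probability vector $w$ on it, and relabel so that $w_1\ge\dots\ge w_K$. Since $\sum_{k\le K}1/k\le1+\ln K$, some $k$ satisfies $kw_k\ge1/(1+\ln K)$. As $(\mathbf c_1,\dots,\mathbf c_k)\notin\mathbb F_k$, some $\boldsymbol\theta\in\Theta_k$ has $\sum_{j\le k}\langle\boldsymbol\theta_j,\mathbf c_j\rangle>kd/8$. Change signs to make every term nonnegative, and append zero vectors. The resulting element of $\Theta_K$ satisfies

$$\sum_jw_j\langle\boldsymbol\theta_j,\mathbf c_j\rangle\ge w_k\,kd/8\ge3t.$$

Such an element exists for every $w$. The minimax theorem for a bilinear function on compact convex sets gives one element that works for all $w$, which is (4). ∎

In both cases the codewords obey the power constraint, and

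$$\max_{\mathbf u\in\mathbb U_j}|\langle\mathbf u,\mathbf c_j-\mathbf c_i\rangle|\ge3d\qquad(i\ne j).\tag{5}$$

#### Encoding

Message $i$ is sent as $\mathbf c_i$.

#### Decoding

Let

$$\mathbb T_j=\{\bar{\mathbf y}:\ |\langle\mathbf u,\bar{\mathbf y}-\mathbf c_j\rangle|\le d\ \text{ for all }\mathbf u\in\mathbb U_j\}.$$

The union decoder accepts if $\bar{\mathbf Y}\in\bigcup_{j\in\mathbb K}\mathbb T_j$. The joint decoder accepts if, for some $j\in\mathbb K$,

$$\bar{\mathbf Y}\in\mathbb T_j\quad\text{and}\quad|\langle\boldsymbol\theta_j^{\mathbb K},\bar{\mathbf Y}-\mathbf c_j\rangle|\le t.\tag{6}$$

The latter is not a union decoder in the sense of Definition 1, because the test for $j$ depends on the other targets.

#### Error Analysis

Let message $i$ be sent, and let $\mathcal E_j$ be the event $\max_{\mathbf u\in\mathbb U_j}|\langle\mathbf u,\mathbf Z\rangle|>d$. Markov's inequality gives $\Pr(\mathcal E_j)\le Lm_q/d^q$. The event $\bar{\mathbf Y}\notin\mathbb T_i$ implies $\mathcal E_i$. By (5), the event $\bar{\mathbf Y}\in\mathbb T_j$ implies $\mathcal E_j$ for $j\ne i$. Both errors of the union decoder are therefore at most $KLm_q/d^q$, which vanishes by (1).

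For the joint decoder, let $\mathcal E_0$ be the event $\max_{j\in\mathbb K}|\langle\boldsymbol\theta^{\mathbb K}_j,\mathbf Z\rangle|\ge t$. By (1) and (2),

$$\Pr(\mathcal E_0)\le\ell^{q+2}\sqrt{Kn}/t^q\to0.$$

The type I error is at most $\Pr(\mathcal E_0)+\Pr(\mathcal E_i)$, which vanishes.

For the type II error, call $j\in\mathbb K$ *exceptional* if $|\langle\boldsymbol\theta^{\mathbb K}_j,\mathbf c_i\rangle|>t$. If there were $n$ exceptional targets, (3) would give $t<\ell\sqrt A$, which is false for large $n$. For any other target, (4) gives $|\langle\boldsymbol\theta^{\mathbb K}_j,\mathbf c_i-\mathbf c_j\rangle|\ge2t$, so (6) implies $\mathcal E_0$. The type II error is thus at most

$$\Pr(\mathcal E_0)+nLm_q/d^q .$$

This vanishes by (1), since $n\le\sqrt{Kn}$. All bounds are uniform in $i$, $\mathbb K$, $g$ and the noise law, so $R$ is achievable.

### 3.3 Converse Proof

The proof has three steps.

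- **Step 1:** We show that a random vector with small cumulants can be completed to an admissible noise.
- **Step 2:** Against a union decoder, we use a noise component with at most $K$ values and assign one target to each value.
- **Step 3:** Against a joint decoder, we hide a sum of codewords in the noise.

Fix one $g\in\mathcal G$ and rescale, so that $\mathbf Y=\mathbf c_i+\mathbf Z$ and $\|\mathbf c_i\|^2\le nA$, now with $A=g^2P_{\rm avg}/\sigma^2$.

Gaussian noise is admissible. Two shifts of it have total variation distance at most the distance between their centres, so codewords are at least $1-e_1-e_2$ apart. Comparing volumes gives $R\le1/2$, as in [3]. This settles $\kappa=0$, and from now on $\kappa>0$.

Step 1 is the following auxiliary fact, for which we claim no novelty.

**Lemma 4.** *There is $\eta=\eta(q)>0$ such that the following holds for every $n$. If $\mathbf V\in\mathbb R^n$ takes finitely many values and $\|\operatorname{cum}_k(\mathbf V)\|_\flat\le\eta$ for $2\le k\le q$, then $\mathbf V+\mathbf W$ is admissible for some $\mathbf W$ independent of $\mathbf V$.*

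*Proof.* See Appendix B. ∎

#### Union Decoders

Put $\tau=(1-e_1-2e_2)/4>0$. Given $j$, take a target set $\mathbb K\ni j$, and form $\mathbb K'$ by replacing $j$ with a message outside $\mathbb K$. Since $\mathscr T_{\mathbb K}\subset\mathbb T_j\cup\mathscr T_{\mathbb K'}$, every admissible $\mathbf Z$ satisfies

$$\Pr(\mathbf c_j+\mathbf Z\in\mathbb T_j)\ge1-e_1-e_2.\tag{7}$$

*The noise.* Let $n'=\min\{n,\lfloor\frac12(K/2)^{2/q}\rfloor\}$. By the BCH construction [13], there are $q$-wise independent uniform signs $\varepsilon_1,\dots,\varepsilon_{n'}$ on a sample space of at most $2(2n')^{q/2}\le K$ points. Put

$$\mathbf V_0=c\,(\varepsilon_1,\dots,\varepsilon_{n'},0,\dots,0).$$

Its cumulant tensors of order $k\le q$ are diagonal, with entries $O(c^k)$. For a small constant $c=c(q)\le1$, Lemma 4 gives an independent $\mathbf W_0$ such that $\mathbf V_0+\mathbf W_0$ is admissible. Necessarily $\mathbb E\,\mathbf W_0\mathbf W_0^{\mathsf T}\preceq\mathrm{Id}$. For every orthogonal matrix $O$, the vector

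$$\mathbf Z_O=\tau O(\mathbf V_0+\mathbf W_0)+\sqrt{1-\tau^2}\,\mathbf N$$

is admissible. The functions $f_j(\mathbf x)=\Pr(\mathbf x+\sqrt{1-\tau^2}\,\mathbf N\in\mathbb T_j)$ are $1$-Lipschitz.

*A second message that explains the output.* Take a uniform message $I$, a Haar-distributed $O$, and $\lambda\in[0,1]$ with density $n\lambda^{n-1}$. These are independent of each other and of $(\mathbf V_0,\mathbf W_0)$. Put $\mathbf V=\tau O\mathbf V_0$ and $\mathbf W=\tau O\mathbf W_0$. Then $\|\mathbf V\|=r:=\tau c\sqrt{n'}$, and $\lambda\mathbf V$ is uniform in the ball of radius $r$.

Let $\mathbf U=\mathbf c_I+\lambda\mathbf V$. Using fresh randomness, draw $J$ uniformly from the list of messages whose codewords are within distance $r$ of $\mathbf U$. Given $\mathbf U$, the message $I$ is uniform on the same list, so $(J,\mathbf U)$ has the law of $(I,\mathbf U)$. Write $\mathbf U=\mathbf c_J+\lambda'\mathbf V'$ with $\lambda'\ge0$ and $\|\mathbf V'\|=r$. Then $(J,\lambda',\mathbf V')$ has the law of $(I,\lambda,\mathbf V)$.

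Let $H$ be the reflection exchanging $\mathbf V$ and $\mathbf V'$, or the identity if they coincide. The conditional law of $\mathbf W$ given $(I,\lambda,\mathbf V,J)$ depends only on $\mathbf V$, and the law of $(\mathbf V,\mathbf W)$ is orthogonally invariant. Therefore $(J,\mathbf V',H\mathbf W)$ has the law of $(I,\mathbf V,\mathbf W)$. By (7),

$$\mathbb E f_J(\mathbf c_J+\mathbf V'+H\mathbf W)\ge1-e_1-e_2 .$$

The argument of $f_J$ is close to $\mathbf c_I+\mathbf V+\mathbf W$, because

$$(\mathbf c_I+\mathbf V+\mathbf W)-(\mathbf c_J+\mathbf V'+H\mathbf W)=(1-\lambda)\mathbf V-(1-\lambda')\mathbf V'+(\mathbf W-H\mathbf W).$$

A reflection changes only one component, and $\mathbf W_0$ is independent of $(O,H)$. Hence $\mathbb E\|\mathbf W-H\mathbf W\|\le2\tau$. The expected norm of the whole difference is at most $2r/(n+1)+2\tau\le3\tau$, and so

$$\mathbb E f_J(\mathbf c_I+\mathbf V+\mathbf W)\ge1-e_1-e_2-3\tau.\tag{8}$$

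*The target set.* Given $(I,O,\lambda)$, draw in advance the message $J$ for each of the at most $K$ values of $\mathbf V_0$. Choose a target set that excludes $I$ and contains all drawn messages other than $I$. Conditionally on these choices, the noise $\mathbf Z_O$ is admissible. A type II error occurs whenever $J\ne I$ and $\mathbf c_I+\mathbf Z_O\in\mathbb T_J$. Averaging and using (8), we get

$$e_2\ge1-e_1-e_2-3\tau-\Pr(J=I),$$

that is, $\Pr(J=I)\ge\tau$.

Let $\nu(\mathbf u)$ count the codewords within distance $r$ of $\mathbf u$, and let $v_r$ be the volume of a ball of radius $r$. The density of $\mathbf U$ is $\nu/(Mv_r)$, so

$$\tau\le\Pr(J=I)=\mathbb E\frac1{\nu(\mathbf U)}=\frac{\operatorname{Vol}\{\nu\ge1\}}{Mv_r}\le\frac1M\Big(1+\frac{\sqrt{nA}}r\Big)^n .$$

Since $r=\Theta(n^{\min\{1/2,\kappa/q\}})$, we conclude that

$$\log M\le\Big(\frac12-\frac\kappa q\Big)^+n\log n+O(n).$$

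#### Joint Decoders

Put $\alpha=\min\{\kappa,(1+\kappa)/2\}$. Every oversized codebook contains a small part whose cumulants are negligible.

**Lemma 5.** *Let $\kappa>0$ and $R>(1/2-\alpha/q)^+$. There is a sequence $\epsilon_n\to0$ such that, for large $n$, every set of $M\ge n^{nR}$ points of norm at most $\sqrt{nA}$ contains $2K$ points with the following property. A uniformly chosen one of them, $\hat{\mathbf X}$, satisfies $\|\operatorname{cum}_k(\hat{\mathbf X})\|_\flat\le\epsilon_n$ for $2\le k\le q$.*

*Proof.* See Appendix C. ∎

We finish by symmetrization, an idea from the theory of arbitrarily varying channels [9]. Suppose that a code of rate $R>(1/2-\alpha/q)^+$ exists, and fix an integer $h$ with $2/\sqrt h<1-e_1-e_2$.

Let $I_1,\dots,I_h$ be independent and uniform on the $2K$ messages of Lemma 5. Cumulants add under independent sums, so Lemma 4 applies to $\mathbf c_{I_2}+\dots+\mathbf c_{I_h}$ for large $n$. It gives $\mathbf W$, independent of all these messages, such that $\mathbf c_{I_2}+\dots+\mathbf c_{I_h}+\mathbf W$ is admissible. When $I_1$ is sent with this noise, the output is

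$$\mathbf Y=\mathbf c_{I_1}+\dots+\mathbf c_{I_h}+\mathbf W,$$

which is symmetric in $I_1,\dots,I_h$.

Let $\mathbb K$ consist of half of the $2K$ messages, and let $\chi$ equal $1$ on $\mathbb K$ and $-1$ on the other half. Then

$$\frac{1-e_1-e_2}2\le\mathbb E\big[\chi(I_1)\mathbf 1\{\mathbf Y\in\mathscr T_{\mathbb K}\}\big]=\mathbb E\Big[\frac1h\sum_{a=1}^h\chi(I_a)\,\mathbf 1\{\mathbf Y\in\mathscr T_{\mathbb K}\}\Big]\le\frac1{\sqrt h},$$

where the last step is Cauchy–Schwarz. This contradicts the choice of $h$ and completes the proof of Theorem 1.

## 4 Summary and Future Directions

We determined the DKI capacity of the slow fading channel for polynomial $K$, when the noise is known only to have Gaussian moments up to an even order $q$. Up to factors $n^{o(1)}$, the optimal codeword spacing is $K^{1/q}$ for union decoders and $\min\{K,\sqrt{Kn}\}^{1/q}$ for joint decoders. Each capacity vanishes when this spacing reaches $\sqrt n$. Several questions remain open.

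- **Limited Independence:** Our codes work when every $q$ noise samples are independent Gaussians. Our converses use the larger moment class, and we have not proved them for this subclass.
- **Exponential Scale:** When a capacity in Theorem 1 is zero, what is the best value of $\frac1n\log M$?
- **Explicit Construction:** Lemma 3 is an existence statement. It would be useful to have explicit codewords and an efficient way to compute the directions $\boldsymbol\theta_j^{\mathbb K}$.

## Appendix A: Proof of Lemma 2

It suffices to treat $k=K$. We show that (2) and (3) each hold with probability $1-o(1)$.

Condition (3) says that $\|\sum_{j\in\mathbb J}\pm\boldsymbol\theta_j\|\le\ell\sqrt n$ for all signs and all $|\mathbb J|\le n$. By Gaussian concentration, each such inequality fails with probability at most $e^{-(\ell-1)^2n/2}$. There are at most $(2K+1)^n=e^{O(n\ell)}$ of them, which proves the claim for (3).

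For (2), we dominate the maximum by a polynomial of degree $q$. A related $\sqrt n$ scale appears in Blekherman's estimates for nonnegative forms [11].

Put $\mathbf a_j=\sqrt n\,\boldsymbol\theta_j$ and $\varphi(x)=\min\{|x|,\ell\}^q$. For a unit vector $\mathbf z$, the Gaussian tail bound gives $\mathbb E\varphi(\langle\mathbf a_j,\mathbf z\rangle)\ge m_q-1/K$. By Hoeffding's inequality,

$$\Pr\Big(\sum_j\varphi(\langle\mathbf a_j,\mathbf z\rangle)<Km_q-1-\ell^{q+1}\sqrt{Kn}\Big)\le e^{-2n\ell^2}.$$

Apply this on a $1/(Kn)$-net of the unit sphere, of size at most $(3Kn)^n=e^{O(n\ell)}$. With probability $1-o(1)$ we also have $\max_j\|\mathbf a_j\|\le2\sqrt n$. The sum is then $2q\ell^{q-1}K\sqrt n$-Lipschitz in $\mathbf z$, so passing from the net to the whole sphere costs at most $1$.

For any real numbers $x_j$, we have $\max_jx_j^q\le\sum_jx_j^q-\sum_j\varphi(x_j)+\ell^q$. Put $E=2\ell^{q+1}\sqrt{Kn}$. By homogeneity, with probability $1-o(1)$,

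$$\max_j\langle\mathbf a_j,\mathbf z\rangle^q\le\sum_j\langle\mathbf a_j,\mathbf z\rangle^q-(Km_q-E)\|\mathbf z\|^q\qquad\text{for all }\mathbf z\in\mathbb R^n.$$

As $q$ is even, the right side is a polynomial of degree $q$. For fixed $\mathbf a_j$ and every admissible $\mathbf Z$, it follows that

$$\mathbb E_{\mathbf Z}\max_j\langle\mathbf a_j,\mathbf Z\rangle^q\le m_q\sum_j\big(\|\mathbf a_j\|^q-\mathbb E\|\mathbf N\|^q\big)+E\cdot\mathbb E\|\mathbf N\|^q .$$

For large $n$, we have $\mathbb E\|\mathbf N\|^q\le2n^{q/2}$, and the centred sum has variance at most $2Kn^q$. By Chebyshev's inequality, that sum is at most $n^{q/2}\sqrt{Kn}$ with probability at least $1-2/n$. Dividing by $n^{q/2}$ gives the bound $(m_q+4\ell^{q+1})\sqrt{Kn}$, which implies (2). ∎

## Appendix B: Proof of Lemma 4

Let $T=(T_2,\dots,T_q)$ be symmetric tensors of orders $2,\dots,q$, and put $|T|=\max_k\|T_k\|_\flat$. Define

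$$W_a=N_a+\sum_{k=2}^q\frac1{k!}\sum_{b_1,\dots,b_{k-1}}T_k(a,b_1,\dots,b_{k-1})\,{:}N_{b_1}\cdots N_{b_{k-1}}{:}\,,$$

where the colons denote Wick products.

We use the diagram formula [14, Ch. 7]. It expresses the joint cumulant of Wick products of Gaussian variables as a sum over pairings of their factors, each weighted by the product of the paired covariances. Only those pairings occur that connect all the products and have no pair inside one product.

Expand $\operatorname{cum}_j(\mathbf W)$ in this way for $2\le j\le q$. The terms without a tensor contribute $\mathrm{Id}$ if $j=2$, and nothing otherwise. A term with one tensor $T_k$ requires $k=j$. There are $j\cdot(j-1)!$ such terms, and they sum to $T_j$. Thus

$$\operatorname{cum}_j(\mathbf W)=\operatorname{cum}_j(\mathbf N)+T_j+Q_j(T),$$

where $Q_j(T)$ is a symmetric tensor depending polynomially on $T$. It is a linear combination of contractions of at least two tensors, whose number and coefficients depend only on $q$. The graph of each contraction is connected and has no loops, and every vertex carries a free index.

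We claim that each flattening of such a contraction has norm at most the product of the $\flat$-norms of its tensors. The argument follows the input–output method of [15]. Call the two groups of free indices inputs and outputs. Let $\mathbb P$ be the set of vertices whose free indices are all inputs, and $\mathbb Q$ the set of those whose free indices are all outputs. Neither set contains every vertex. Order the vertices as follows:

1. $\mathbb P$, by decreasing graph distance to its complement;
2. the vertices with free indices of both kinds;
3. $\mathbb Q$, by increasing graph distance to its complement.

Each vertex now has an input or an earlier neighbour, and it has an output or a later neighbour. Up to permutations of indices, the flattening is therefore a composition of maps of the form (a flattening of some $T_k$) $\otimes\,\mathrm{Id}$, one for each vertex. This proves the claim.

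Consequently $|Q(T)|\le C|T|^2$ for $|T|\le1$, with $C=C(q)\ge1$. Put $\eta=1/(4C)$ and $S=(\operatorname{cum}_k(\mathbf V))_{k=2}^q$. The continuous map $T\mapsto-S-Q(T)$ sends the ball $|T|\le2\eta$ into itself, so it has a fixed point by Brouwer's theorem.

Take the corresponding $\mathbf W$ independent of $\mathbf V$, and subtract $\mathbb E\mathbf V$ from it. Then $\mathbf V+\mathbf W$ has the cumulants of $\mathbf N$ up to order $q$, and hence the same moments. ∎

## Appendix C: Proof of Lemma 5

Choose $R'$ with $(1/2-\alpha/q)^+<R'<\min\{R,1/2\}$, and choose $\delta\in(R'/R,1)$. Put $s=n^{-R'}$ and $\rho=s\sqrt n\ge1$. For some $\beta>0$,

$$\rho^q\le n^{-\beta}\min\{K,\sqrt{Kn}\}.\tag{9}$$

We first find a distribution on the given points with small atoms and small cumulants, and then sample from it.

*An extremal distribution.* For $\mathbf X$ with distribution $\mu$ on the points, put $\mathbf Y=\mathbf X+s\mathbf N$. Let $\mu$ maximize

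$$\Psi(\mu)=\delta H(\mathbf X)-I(\mathbf X;\mathbf Y),$$

where entropy and mutual information are in nats. Comparison with the uniform distribution gives, for large $n$,

$$\Psi(\mu)\ge\delta Rn\ln n-\frac n2\ln(1+A/s^2)\ge n .$$

By first-order optimality, $-\delta\ln\mu(\mathbf x)-D(P_{\mathbf Y|\mathbf X=\mathbf x}\|P_{\mathbf Y})$ is constant on the support of $\mu$. Its mean is $\Psi(\mu)$, so every atom of $\mu$ has mass at most $e^{-n}$.

Next, perturb $\mu$ to $(1+\zeta f)\mu$, where $\mathbb Ef(\mathbf X)=0$. The second derivative of $\Psi$ at $\zeta=0$ is

$$-\delta\,\mathbb Ef(\mathbf X)^2+\mathbb E\big(\mathbb E[f(\mathbf X)\mid\mathbf Y]\big)^2,$$

and it must be nonpositive. This is the known link between the Hessian of $\Psi$ and maximal correlation [16]. Passing to the adjoint of the conditional expectation, we obtain

$$\operatorname{Var}\mathbb E[\psi(\mathbf Y)\mid\mathbf X]\le\delta\operatorname{Var}\psi(\mathbf Y)\quad\text{for all square-integrable }\psi.\tag{10}$$

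*Its cumulants.* Let $\Lambda(\boldsymbol\xi)=\ln\mathbb Ee^{\langle\boldsymbol\xi,\mathbf X\rangle}$. Define the symmetric Appell tensors $\Phi_k$ by

$$e^{\langle\boldsymbol\xi,\mathbf x\rangle-\Lambda(\boldsymbol\xi)}=\sum_{k\ge0}\langle\Phi_k(\mathbf x),\boldsymbol\xi^{\otimes k}\rangle.\tag{11}$$

Then $\Phi_0=1$, and $\mathbb E\Phi_k(\mathbf X)=0$ for $k\ge1$. The $n^a\times n^b$ matrices $\Gamma_{ab}=\mathbb E\,\Phi_a(\mathbf X)\Phi_b(\mathbf X)^{\mathsf T}$ satisfy

$$\sum_{a,b\ge0}\langle\boldsymbol\xi^{\otimes a},\Gamma_{ab}\,\boldsymbol\omega^{\otimes b}\rangle=e^{\Lambda(\boldsymbol\xi+\boldsymbol\omega)-\Lambda(\boldsymbol\xi)-\Lambda(\boldsymbol\omega)}.\tag{12}$$

The matrix of a product of two bihomogeneous forms is the tensor product of their matrices, compressed to symmetric tensors. Its norm is thus at most the product of their norms.

Replacing $\mathbf X$ by $\mathbf Y$ multiplies (12) by $e^{s^2\langle\boldsymbol\xi,\boldsymbol\omega\rangle}$. Moreover, the $k$-th Appell tensor of $\mathbf Y$, evaluated at $\mathbf Y$, has conditional mean $\Phi_k(\mathbf X)$ given $\mathbf X$. Applying (10) to its linear functionals gives

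$$\|\Gamma_{kk}\|\le\delta\sum_{j=0}^ks^{2(k-j)}\|\Gamma_{jj}\|\qquad(k\ge1).$$

By induction, $\|\Gamma_{kk}\|\le(1-\delta)^{-k}s^{2k}$. Cauchy–Schwarz then gives $\|\Gamma_{ab}\|\le C_{a,b}\,s^{a+b}$.

Now take the logarithm of (12) as a power series. For $a,b\ge1$, the matrix in bidegree $(a,b)$ is the $n^a\times n^b$ flattening of $\operatorname{cum}_{a+b}(\mathbf X)/(a!\,b!)$. Hence

$$\|\operatorname{cum}_k(\mathbf X)\|_\flat\le C_ks^k\qquad\text{for every }k\ge2.\tag{13}$$

For even $p$, (13) bounds the $p$-th central moment of each coordinate of $\mathbf X$ by $C_ps^p$. Minkowski's inequality gives $\mathbb E\|\mathbf X-\mathbb E\mathbf X\|^p\le C_p\rho^p$. Also $\|\operatorname{cum}_k(\mathbf X)\|_F\le C_k\rho^k$ for $k\ge2$. Expanding (11) therefore yields $\|\Phi_k(\mathbf X)\|_F\le C_k(\|\mathbf X-\mathbb E\mathbf X\|+\rho)^k$, and so

$$\mathbb E\|\Phi_k(\mathbf X)\|_F^p\le C_{k,p}\,\rho^{kp}.\tag{14}$$

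*Sampling.* Draw $\mathbf X_1,\dots,\mathbf X_{2K}$ independently from $\mu$. They are distinct except with probability at most $2K^2e^{-n}$. For $k\ge1$, put $\Delta_k=\frac1{2K}\sum_j\Phi_k(\mathbf X_j)$. By (14),

$$\mathbb E\|\Delta_k\|_F^2\le C\rho^{2k}/K\qquad(1\le k\le q).\tag{15}$$

To control flattenings, we use [17, Theorem I]. If $S$ is a sum of independent centred $d_1\times d_2$ matrices $S_j$, then

$$(\mathbb E\|S\|^2)^{1/2}\le\sqrt{C_dv}+C_d\big(\mathbb E\max_j\|S_j\|^2\big)^{1/2},$$

where $v=\max\{\|\mathbb ESS^{\mathsf T}\|,\|\mathbb ES^{\mathsf T}S\|\}$ and $C_d=4(1+2\lceil\ln(d_1+d_2)\rceil)$.

Let $F$ be a flattening of $\Phi_k(\mathbf X)$, with $2\le k\le q$. It has at most $n^{k-1}$ columns, so every unit vector $\mathbf u$ satisfies

$$\mathbb E\|F^{\mathsf T}\mathbf u\|^2\le n^{k-1}\|\Gamma_{kk}\|\le C\rho^{2k}/n.$$

The same holds with $F$ and $F^{\mathsf T}$ exchanged. Bounding the maximum by means of (14), for an even $p>\kappa/\beta$, we get

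$$\mathbb E\|\Delta_k\|_\flat\le C\ln n\,\Big(\frac{\rho^k}{\sqrt{Kn}}+\frac{\rho^kK^{1/p}}K\Big)\to0\tag{16}$$

by (9). By (15), (16) and Markov's inequality, we can fix a sample of distinct points with $\|\Delta_k\|_F\le C\rho^k/\sqrt K$ for $1\le k\le q$ and $\|\Delta_k\|_\flat=o(1)$ for $2\le k\le q$.

Let $\hat{\mathbf X}$ be uniform on this sample. By (11),

$$\ln\mathbb Ee^{\langle\boldsymbol\xi,\hat{\mathbf X}\rangle}=\Lambda(\boldsymbol\xi)+\ln\Big(1+\sum_{k\ge1}\langle\Delta_k,\boldsymbol\xi^{\otimes k}\rangle\Big).$$

Thus $\operatorname{cum}_k(\hat{\mathbf X})$ equals $\operatorname{cum}_k(\mathbf X)+k!\,\Delta_k$ plus a fixed linear combination of symmetrized products of two or more $\Delta$'s of total order $k$. For $k\le q$, each such product has Frobenius norm at most $C\rho^k/K$, which is $o(1)$ by (9). Together with (13) and $s\to0$, this proves the lemma. ∎
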